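# On the Sampling Threshold of Adaptive Diffusion Networks with Long Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the diffusion least-mean-squares (dLMS) algorithm with random node sampling and tapped-delay-line regressors, without the independence assumption. The inputs are white and Gaussian, the network is fixed, and the filter length $M$ grows with $\mu M$ held constant. Let $a$ be the product of the sampling probability, the normalized step size, and the largest Perron weight of the network. We prove that typical realizations undergo a sharp transition at $a=1+\sqrt2$. Below this value, the error stays smaller than every positive power of $M$ over any fixed number of filter lengths. Above it, the error exceeds a positive power of $M$ with probability tending to one, and we bound the time this takes from both sides. Independence theory does not predict this explosion, which can occur in networks that it declares stable by an arbitrarily large margin. We also prove that a small sampling probability, independent of $M$, brings the excess error of such networks back to the value given by that theory.

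## I. Introduction

In a diffusion network, each node adapts a local filter and then averages it with those of its neighbors [2]. Cooperation allows step sizes at which an isolated filter would diverge. Tiglea, Candido, and Silva [1] studied this regime when each node adapts only with probability $p$. They found that using less data can lower the error and can stabilize the network. Their stability experiment counts divergent realizations at $\mu M\sigma_u^2=10$, five times the classical limit for one filter, and compares the count with a spectral-radius test.

That test rests on the independence assumption, although consecutive regressors in [1] share all but one of their samples. The usual justifications of the assumption need small step sizes. This leaves open which quantity governs typical realizations at large step sizes, and what sampling really does to them. We address both questions for long filters.

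### A. Introductory Example and Motivation

Consider a star of 20 nodes with Uniform weights and $\mu M\sigma_u^2=10$. For large $M$, the model of [1] predicts stability for every $p$, with a finite limiting error that does not depend on $p$. Our results show that the algorithm behaves differently:

- For $p=1$, the error is subpolynomial in $M$ during the first $0.2M$ iterations and exceeds a power of $M$ by iteration $0.26M$.
- An explosion occurs for every $p>0.29(1+\sqrt2)\approx0.70$, and for no $p$ below this value.
- For small fixed $p$, the long-run excess error is close to the prediction of [1].

The following heuristic explains the threshold. A finite record of white noise has narrow accidental notches in its spectrum. If $a>2$, a notch at the most influential node can create a mode whose energy grows by $\mathrm e^{2\nu T}$ in $TM$ iterations. At a given frequency, such a notch has probability about $\exp\{-2\nu(T+1)/[a(a-2)]\}$. There are on the order of $M$ frequencies, so notches with $\nu$ of order $\log M$ occur in a typical record. For large $T$, their gain outweighs their rarity when $a(a-2)>1$, that is, when $a>1+\sqrt2$.

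### B. Relations with Other Works and Major Contributions

Mazo [3] justified independence theory for small steps, and Xie and Guo [4] gave stability conditions for diffusion filters with dependent data. The roles of the Perron vector and of random updates at small steps are described in [5], [6]. Exact expectation analyses [7]–[9] show that the delay line changes the mean-square behavior of a single filter, but they are impractical for long filters. Mean-square behavior can also be dominated by realizations that are almost never observed [10]. Our statements concern typical realizations.

We borrow several ideas. The view of a long filter as a feedback loop determined by the input autocorrelation is due to Clarkson and White [11] and Butterweck [12]. Sen and Virág [13] showed that a sparse set of exceptional frequencies determines the norm of a random Toeplitz matrix. We also use the conjugation method of Combes and Thomas [14] and the truncated second-moment method of detection theory [15].

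To our knowledge, the following contributions are new:

- For every network with a primitive combination matrix, the explosion threshold is $a=1+\sqrt2$ (Results 1 and 2).
- Above the threshold, the explosion time lies between $M/(a^2-2a)$ and $M/(a^2-2a-1)$, to leading order.
- Sampling restores the excess error predicted by independence theory, at every step size that this theory declares stable (Result 3).

### C. Organization of the Paper and Notation

Sec. II formulates the problem, Sec. III derives the results, and Secs. IV and V discuss them. Technical estimates are proved in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{Re}\mathbf A=(\mathbf A+\mathbf A^*)/2$. Constants $C$ do not depend on $M$. The relation $f\lesssim g$ means $f\le C(\log M)^Cg$. "With high probability" (w.h.p.) and $o(1)$ refer to $M\to\infty$ with all other parameters fixed. We use Wick's formula and standard Gaussian moment and concentration inequalities [16], [17].

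## II. Problem Formulation

Node $k\in\{1,\dots,V\}$ has the regressor $\mathbf u_k(n)=[u_k(n)\ \cdots\ u_k(n-M+1)]^{\rm T}$ and observes $d_k(n)=\mathbf u_k^{\rm T}(n)\mathbf w^{\rm o}+v_k(n)$. With $e_k(n)=d_k(n)-\mathbf u_k^{\rm T}(n)\mathbf w_k(n-1)$, the algorithm of [1] is

$$\mathbf w_k(n)=\sum_l c_{lk}\big[\mathbf w_l(n-1)+\mu\zeta_l(n)\mathbf u_l(n)e_l(n)\big].\tag{1}$$

We make three assumptions.

**A1.** The network, $p\in(0,1]$, and $\alpha=\mu M>0$ are fixed. The matrix $\mathbf C=[c_{lk}]$ is left-stochastic and primitive. Thus $[\mathbf C^d]_{lk}\to\pi_l>0$ exponentially in $d$, where $\mathbf C\boldsymbol\pi=\boldsymbol\pi$ and $\sum_l\pi_l=1$.

**A2.** The scalars $u_k(n)\sim N(0,1)$, $v_k(n)\sim N(0,\sigma_k^2)$, and $\zeta_k(n)\sim\text{Bernoulli}(p)$, $n\in\mathbb Z$, are mutually independent. The $\sigma_k>0$ are fixed.

**A3.** The vector $\mathbf w^{\rm o}$ is deterministic, $\|\mathbf w^{\rm o}\|\le1$, and $\mathbf w_k(0)=\mathbf 0$.

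A general input variance is covered by rescaling, with $\alpha=\mu M\sigma_u^2$. The central parameter is

$$\boxed{a=p\,\alpha\max_k\pi_k.}\tag{2}$$

Let $\widetilde{\mathbf w}_k=\mathbf w^{\rm o}-\mathbf w_k$. On a window of $TM$ iterations, the peak network deviation and the average excess squared error of a realization are

$$\begin{aligned}
\mathcal D(n_0,T)&=\max_{0\le n-n_0\le TM}\frac1V\sum_k\|\widetilde{\mathbf w}_k(n)\|^2,\\
\mathcal J(n_0,T)&=\frac1{VTM}\sum_{0<n-n_0\le TM}\sum_k[e_k(n)-v_k(n)]^2.
\end{aligned}\tag{3}$$

For comparison, the transition matrix $\boldsymbol\Phi$ of [1] is an $O(1/M)$ perturbation of $(\mathbf C\otimes\mathbf C)^{\rm T}$. First-order perturbation of the simple eigenvalue 1 gives its spectral radius and the limit $\chi$ of the predicted steady-state error:

$$\rho(\boldsymbol\Phi)=1-\frac{p\alpha}M\big(2-\alpha\|\boldsymbol\pi\|^2\big)+O(M^{-2}),\qquad
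\chi=\frac{\alpha\sum_k\pi_k^2\sigma_k^2}{2-\alpha\|\boldsymbol\pi\|^2}.\tag{4}$$

So that model predicts stability for $\alpha\|\boldsymbol\pi\|^2<2$, whatever the value of $p$.

We work instead with the exact solution of (1),

$$\widetilde{\mathbf w}_k(n)=\sum_l[\mathbf C^{n-n_0}]_{lk}\widetilde{\mathbf w}_l(n_0)-\mu\sum_{m=n_0+1}^n\sum_l[\mathbf C^{n-m+1}]_{lk}\zeta_l(m)e_l(m)\mathbf u_l(m).\tag{5}$$

Stacking the errors and noises of the window gives

$$(\mathbf I+\mathbf K\mathbf Z)\mathbf e=\mathbf e_0+\mathbf v.\tag{6}$$

Here $\mathbf e_0$ is the contribution of the first term of (5), $\mathbf Z=\operatorname{diag}\{\alpha\pi_l\zeta_l(m)\}$, and

$$[\mathbf K]_{(n,k),(m,l)}=1_{n>m}\,\frac{[\mathbf C^{n-m}]_{lk}}{\pi_l}\,\frac{\mathbf u_k^{\rm T}(n)\mathbf u_l(m)}M.\tag{7}$$

We set $\mathbf D=\mathrm E\mathbf Z$, so that $\|\mathbf D\|=a$. The law of $(\mathbf K,\mathbf Z)$ does not depend on $n_0$, and we take $n_0=0$ unless stated otherwise.

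## III. Theoretical Analysis

We first collect some estimates. Let $\mathbf W_r=\operatorname{diag}\{M^{-rn/M}\}$ and $\mathbf A^{[r]}=\mathbf W_r\mathbf A\mathbf W_r^{-1}$. This operation multiplies the entries at time lag $d$ by $M^{-rd/M}$.

The tail bound for Gaussian quadratic forms gives, w.h.p. and for all times under consideration,

$$|\mathbf u_k^{\rm T}(n)\mathbf u_l(m)/M-\delta_{kl}\delta_{nm}|\le M^{-1/2}\log M.\tag{8}$$

Let $\mathbf K_\circ$ be (7) with $[\mathbf C^{n-m}]_{lk}/\pi_l$ replaced by 1. By (8) and A1, $\|(\mathbf K-\mathbf K_\circ)^{[r]}\|\lesssim M^{-1/2}$ for $r\ge0$.

**Lemma 1.** *Fix $r,\epsilon>0$. There are constants $\Lambda(r)$ and $c_1(r,\epsilon)>0$ such that, w.h.p., $\|\mathbf K^{[r]}\|\le\Lambda(r)$ and at most $M^{1-c_1}$ singular values of $\mathbf K^{[r]}$ exceed $\epsilon$. Moreover, $\Lambda(r)\to0$ as $r\to\infty$.*

To pass to frequencies, identify the times $(-N/2,N/2]$ with $\mathbb Z_N$, where $N=2\lceil T+3\rceil M$, and extend matrices by zero. A hat denotes the unitary discrete Fourier transform (DFT) in time, so $\widehat{\mathbf A}(j,j')$ is a $V\times V$ block. Let $|j|$ be the distance to 0 in $\mathbb Z_N$, and let $h(j)=1/(1+|j|)$. Then $\sum_jh(j)\lesssim1$ and

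$$h(j-j'')h(j''-j')\le h(j-j')\,[h(j-j'')+h(j''-j')].\tag{9}$$

Define $\|\mathbf A\|_h=\max_{j,j'}\|\widehat{\mathbf A}(j,j')\|/h(j-j')$. It follows that $h*h\lesssim h$, $\|\mathbf A\|\lesssim\|\mathbf A\|_h$, and $\|\mathbf{AB}\|_h\lesssim\|\mathbf A\|_h\|\mathbf B\|_h$. By summation by parts, multiplication by a time sequence has $\|\cdot\|_h$ at most $C$ times the sum of its maximum modulus and its total variation.

Write $x(n)=[u_1(n)\ \cdots\ u_V(n)]^{\rm T}$, and let $\mathrm E_x$ denote expectation conditional on the inputs. The event $\mathcal G=\{\|\hat x\|_\infty\le\log M\}$ fails with probability smaller than any power of $1/M$. On $\mathcal G$, the matrix formed by the regressors of one node over the window has norm $\lesssim\sqrt M$, since it is a submatrix of a circulant.

Let $0\le\psi\le1$ be supported in $(-M,(T+1)M]$, with total variation at most 2. For $\nu\ge0$, put $g_{kl}(d)=\mathrm e^{-\nu d/M}[\mathbf C^d]_{lk}/\pi_l$ if $0<d<N/2$, and zero otherwise. For real arrays $y,z$, define

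$$[\mathbf Y(y,z)]_{(n,k),(m,l)}=\psi(n)\psi(m)\frac{g_{kl}(n-m)}M\sum_{t=0}^{M-1}y_k(n-t)z_l(m-t).\tag{10}$$

Thus $\mathbf K^{[r]}=\mathbf Y(x,x)$ when $\nu=r\log M$ and $\psi$ is the indicator of the window.

**Lemma 2.** *Both $\mathbf Y=\mathbf Y(y,z)$ and $\mathbf Y=\mathbf Y(z,y)$ satisfy*

$$\|\widehat{\mathbf Y}(j,j')\|\lesssim\|\hat z\|_\infty\,h(j-j')\big[(h*|\hat y|)(j)+(h*|\hat y|)(j')\big].\tag{11}$$

*If $z$ is centered Gaussian with covariance $\preceq\mathbf I$ and $\nu>0$, the entries of $\widehat{\mathbf Y(z,z)}(j,j')$ have variance at most $Ch(j-j')^2/\nu$. The same holds with $[\mathbf C^d]_{lk}/\pi_l$ replaced by 1.*

In particular, $\|\mathbf Y(x,x)\|_h\lesssim1$ on $\mathcal G$. Summing (11) over $j'$ also gives

$$\|\mathbf Y\mathbf f\|\lesssim\|\hat z\|_\infty\|y\|\,\|\hat{\mathbf f}\|_\infty.\tag{12}$$

Since $\mathbf Y(x,x)-\mathbf Y(x',x')=\mathbf Y(x-x',x)+\mathbf Y(x',x-x')$, (11) and (12) provide Lipschitz constants on $\mathcal G$ for the next lemma.

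**Lemma 3.** *Consider polynomially many variables $F(x)$, each the Euclidean norm of a polynomial map of bounded degree, with $\mathrm EF^2\le M^C$. If they are $(\log M)^{-3}$-Lipschitz on $\mathcal G$, then w.h.p. $F=(\mathrm EF^2)^{1/2}+o(1)$ for all of them simultaneously.*

**Lemma 4.** *Fix $r,\epsilon,C_0>0$, and let $\mathbf Y=\mathbf Y(x,x)$ with $\nu=r\log M$. W.h.p., every $\mathbf A$ such that $\mathbf A-\mathbf Y$ is block diagonal in frequency and $\|\mathbf A^{-1}\|\le C_0$ satisfies $\|\mathbf A^{-1}\|_h\le M^\epsilon$.*

The lemmas are proved in Appendices A–C.

### A. Above the Threshold

Assume $a>1+\sqrt2$ and $T>1/(a^2-2a-1)$, and let node 1 attain the maximum in (2). With $\gamma=1/[a(a-2)]$, the assumption reads $T>\gamma(T+1)$. We can therefore choose

$$\frac1{2T}<r_1<r_0<\frac1{2\gamma(T+1)}.\tag{13}$$

Choose $\beta>0$ with $2r_1(T-2\beta)>1$, and $r_2>r_1$ with $\alpha\Lambda(r_2)\le1/2$. For a small $\epsilon$ to be fixed below, put $c_1=c_1(r_1,\epsilon)$ and $\vartheta=r_1/r_2$. Take $c>0$ with $1+c<2r_1(T-2\beta)$ and $2c\le c_1\vartheta$.

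Let $\mathbf R=(\mathbf I+\mathbf{KZ})^{-1}$ and $\mathcal A=\{\|\mathbf R\|_F^2\le M^{1+c}\}$. We show that $\mathrm P(\mathcal A)\to0$. To do so, we insert a notch that barely changes the law of the input, and prove that $\mathcal A$ is unlikely to hold both before and after the insertion.

**Step 1: an undetectable notch.** Set $\nu_i=r_i\log M$ for $i=0,1$, and

$$\bar\nu=\frac{\nu_0}{1-2/a},\qquad \kappa=\frac{\bar\nu^2-\nu_0^2}{2\bar\nu},\qquad S(\xi)=\frac{\nu_0^2+\xi^2}{\bar\nu^2+\xi^2}.$$

The function $1-S$ is the Fourier transform of $\kappa\mathrm e^{-\bar\nu|t|}$, and

$$a\kappa=\bar\nu+\nu_0,\qquad\frac1{2\pi}\int(S-1-\log S)\,d\xi=\frac{(\bar\nu-\nu_0)^2}{2\bar\nu}=2\gamma\nu_0.\tag{14}$$

The matrix $\mathbf K$ uses $N'=M+\lfloor TM\rfloor$ or fewer consecutive samples of $u_1$. Take the DFT of length $N'$ of this record. In the bins $(N'/8,3N'/8)$, place as many disjoint bands of $2J+1$ bins as possible, where $J=\lceil\log^3M\rceil$. To *insert a notch*, choose a band uniformly at random. Multiply the coefficient at offset $j$ from its center, and the conjugate coefficient, by $\sqrt{S_j}$, where $S_j=S(2\pi jM/N')$.

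The modified input has density $\bar{\mathcal L}$ with respect to the original one, where $\bar{\mathcal L}$ is the average of the likelihood ratios of the bands. Under the original law these ratios are i.i.d. with mean one. When its own band is modified, a ratio $\mathcal L$ satisfies

$$\log\mathcal L=\sum_{|j|\le J}[-\log S_j-(1-S_j)E_j],$$

with independent standard exponential variables $E_j$. By (14), this sum has mean $[2\gamma r_0(T+1)+o(1)]\log M$. Its variance is $O(\log M)$.

Fix $\lambda\in(2\gamma r_0(T+1),1)$. Chebyshev's inequality gives $\mathrm E[\mathcal L1_{\mathcal L>M^\lambda}]\to0$, and the truncated ratio has variance at most $M^\lambda$. There are on the order of $M/J$ bands, so $\mathrm E|\bar{\mathcal L}-1|\to0$. Hence an insertion changes the law by $o(1)$ in total variation.

**Step 2: effect on the feedback matrix.** Insert $L$ notches independently, with $L$ fixed, and mark the resulting objects with primes. Let $\mathcal W$ consist of their angular center frequencies and the negatives of these. W.h.p., its $2L$ elements are at least $M^{-1/2}$ apart.

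Put $\boldsymbol\Delta=(\mathbf K'-\mathbf K)^{[r_1]}$. Let $\mathbf T$ act on node 1 alone, as convolution within the window with

$$q(d)=-1_{d\ge1}\frac\kappa M\,\mathrm e^{-(\bar\nu+\nu_1)d/M}\sum_{\omega\in\mathcal W}\mathrm e^{\mathrm i\omega d}.\tag{15}$$

Appendix D shows that, w.h.p.,

$$\|\boldsymbol\Delta-\mathbf T\|=o(1),\qquad \mathrm E_{\mathcal W}\|\boldsymbol\Delta\mathbf f\|^2\lesssim\|\mathbf f\|^2/M.\tag{16}$$

The second bound averages only over the bands and holds for every $\mathbf f$ that does not depend on them.

Let $\mathbf S$ be the version of $\mathbf I+a\mathbf T$ on the whole time axis. Summing the geometric series and using (14), its frequency response at node 1 is

$$\frac{\mathrm i\xi-(\nu_0-\nu_1)}{\mathrm i\xi+\bar\nu+\nu_1}+o(1),\qquad\xi=M(\theta-\omega),\tag{17}$$

where $\omega\in\mathcal W$ is nearest to the frequency $\theta$. Thus $\|\mathbf T\|\le C$ and $\|\mathbf S\mathbf g\|\ge c_0\|\mathbf g\|$ for all $\mathbf g$. The constants $C$ and $c_0>0$ depend on neither $L$ nor $\epsilon$.

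**Step 3: removing the background and the sampling.** Work on $\mathcal A$ and on the high-probability events above. By Lemma 1, $\|\mathbf R^{[r_2]}\|\le2$. Also, $\mathbf K^{[r_1]}$ is the sum of a matrix $\mathbf K_1$ of norm at most $\epsilon$ and a matrix of rank at most $M^{1-c_1}$. For $\alpha\epsilon\le1/2$, we get

$$\mathbf R^{[r_1]}=(\mathbf I+\mathbf K_1\mathbf Z)^{-1}+\mathbf B,\qquad\operatorname{rank}\mathbf B\le M^{1-c_1}.$$

Let $\mathbf P$ project onto the range of $\mathbf B$. Apply the three-lines theorem to $z\mapsto\mathbf P\mathbf R^{[z]}$ on $0\le\operatorname{Re}z\le r_2$. An imaginary shift of $z$ conjugates $\mathbf R^{[z]}$ by a unitary matrix, so

$$\|\mathbf P\mathbf R^{[r_1]}\|_F\le\|\mathbf R\|_F^{1-\vartheta}(2\|\mathbf P\|_F)^\vartheta.$$

It follows that $\|\mathbf B\|_F^2\le CM^{1+c-c_1\vartheta}\le CM^{1-c}$. The matrix $\mathbf{ZB}$ does not depend on the bands, so (16) gives $\|\boldsymbol\Delta\mathbf{ZB}\|_F=o(1)$ w.h.p. Therefore $\|\boldsymbol\Delta\mathbf Z\mathbf R^{[r_1]}-\mathbf{TZ}\|\le C\epsilon$.

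Next let $\mathbf U=\mathbf T(\mathbf Z-\mathbf D)$. The rows and columns of $\mathbf T$ have squared norm $\lesssim1/M$, and the diagonal entries of $\mathbf Z-\mathbf D$ are independent and centered. Hence $\mathrm E\|\mathbf{UT}\|_F^2\lesssim1/M$. W.h.p., then, $\|\mathbf U^2\|=o(1)$, $\|(\mathbf I+\mathbf U)^{-1}\|\le C$, and $(\mathbf I+\mathbf U)(\mathbf I+a\mathbf T)=\mathbf I+\mathbf{TZ}+o(1)$. We obtain

$$\mathbf H:=(\mathbf I+\mathbf U)^{-1}(\mathbf I+\boldsymbol\Delta\mathbf Z\mathbf R^{[r_1]})=\mathbf I+a\mathbf T+\mathbf E,\qquad\|\mathbf E\|\le C\epsilon.\tag{18}$$

This $C$ is independent of $L$ and $\epsilon$. We fix $\epsilon$ so that $C\epsilon\le c_0/4$. Then $c$ is also independent of $L$.

**Step 4: the unstable mode.** Suppose that $\mathcal A'$ also holds. By the definition of $\mathbf H$,

$$\mathbf H^{-1}=[(\mathbf I+\mathbf{KZ})\mathbf R']^{[r_1]}(\mathbf I+\mathbf U).$$

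We have $\|\mathbf K\|\lesssim1$ and, by (15), $\|\mathbf U^{[-r_1]}\|\lesssim1$. Thus $\|(\mathbf H^{-1})^{[-r_1]}\|\lesssim M^{(1+c)/2}$.

Fix $\omega\in\mathcal W$. Let $\boldsymbol\varphi$ be the unit vector at node 1 proportional to $1_{n\ge1}\mathrm e^{\mathrm i\omega n-(\nu_0-\nu_1)n/M}$. Let $\mathbf f$ be its restriction to $n\le\beta M$, so that $\boldsymbol\varphi^*\mathbf f\to1$. Put $\mathbf g=\mathbf H^{-1}\mathbf f$, extended by zero outside the window.

The part of $\mathbf g$ after time $(T-\beta)M$ has norm $\lesssim M^{(1+c)/2-r_1(T-2\beta)}$, which tends to zero. Since also $\sum_{d\ge\beta M}|q(d)|\to0$, (18) yields

$$\mathbf{Sg}=\mathbf f-\mathbf{Eg}+o(1+\|\mathbf g\|).$$

The lower bound on $\mathbf S$ now gives $\|\mathbf g\|\le2/c_0$. Hence $|\boldsymbol\varphi^*\mathbf{Sg}|\ge1/2-o(1)$. On the other hand, $\mathbf g$ is supported on $n\ge1$, so (14) gives

$$\boldsymbol\varphi^*\mathbf{Sg}=\Big[1+a\sum_dq(d)\mathrm e^{-\mathrm i\omega d-(\nu_0-\nu_1)d/M}\Big]\boldsymbol\varphi^*\mathbf g=\Big[1-\frac{a\kappa}{\bar\nu+\nu_0}+o(1)\Big]\boldsymbol\varphi^*\mathbf g=o(1).$$

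This contradiction proves that $\mathrm P(\mathcal A\cap\mathcal A')\to0$ for every fixed $L\ge1$.

Let $\mathcal A_i$ be the event $\mathcal A$ after $i$ successive insertions. By Step 1, $\mathrm P(\mathcal A_i)=\mathrm P(\mathcal A)+o(1)$. For $i<i'$, Step 1 also gives $\mathrm P(\mathcal A_i\cap\mathcal A_{i'})=\mathrm P(\mathcal A_0\cap\mathcal A_{i'-i})+o(1)=o(1)$. So $\limsup\mathrm P(\mathcal A)\le1/L$ for every $L$, and $\mathrm P(\mathcal A)\to0$.

**Step 5: the errors.** Let $n_0$ be arbitrary, and condition on everything except the noise in the window. Then $\mathbf e$ is Gaussian, and its covariance has trace at least $\sigma_{\min}^2\|\mathbf R\|_F^2$. Whatever its mean, the conditional expectation of $\exp(-\|\mathbf e\|^2/z)$ is at most $(1+2\sigma_{\min}^2\|\mathbf R\|_F^2/z)^{-1/2}$. Taking $z=M^{1+c/2}$ shows that $\|\mathbf e\|^2\ge M^{1+c/2}$ w.h.p. Since $\|\mathbf v\|^2\le CM$ w.h.p., we get $\mathcal J\ge M^{c/3}$.

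Finally, cut the window into $O(\log M)$ pieces of length at most $M/\log M$, and restart (6) on each. The corresponding diagonal block of $\mathbf R$ has norm at most $2\mathrm e^{r_2}$, because $\|\mathbf R^{[r_2]}\|\le2$. On $\mathcal G$, each initial term has squared norm $\lesssim M\mathcal D$. Hence $\|\mathbf e\|^2\lesssim M(1+\mathcal D)$, and $\mathcal D\ge M^{c/3}$. Renaming $c$, we have proved the following.

**Result 1 (Explosion).** *Under A1–A3, let $a>1+\sqrt2$ and $T>1/(a^2-2a-1)$. There is $c>0$ such that*

$$\boxed{\inf_{n_0\ge0}\mathrm P\big\{\mathcal D(n_0,T)\ge M^c\ \text{and}\ \mathcal J(n_0,T)\ge M^c\big\}\longrightarrow1.}\tag{19}$$

The bound is uniform in $n_0$, so the large error does not fade with time.

### B. Below the Threshold

Assume now that $a<1+\sqrt2$, or that $a\ge1+\sqrt2$ and $T<1/(a^2-2a)$. We choose new constants $\bar a>\max(a,2)$ and $\gamma$ such that

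$$\min(T,1)<\gamma<\frac1{\bar a(\bar a-2)},$$

and put $s=1-2/\bar a$ and $\epsilon_0=1/a-1/\bar a$. Fix $\eta>0$ and a grid of levels $r\in\{\eta,2\eta,\dots,\bar r\}$, with $\bar r\ge\max(1,1/\gamma)$. Lastly, take $\delta$ small in terms of these constants, with $1/\delta$ an integer.

We bound $\mathbf X=(\mathbf D^{-1}+\mathbf K)^{-1}$ first on short blocks and then on the whole window.

**Step 1: locating the notches.** Let $\ell=\lceil\delta M\rceil$ and $I_b=((b-1)\ell,b\ell]$. Fix $b\in\{1,\dots,\lceil T/\delta\rceil\}$. Let $\psi$ equal 1 on $I_b\cup I_{b+1}$ and fall linearly to zero across the two adjacent blocks. Let $\mathbf Y_r=\mathbf Y(x,x)$ with this $\psi$ and $\nu=r\log M$.

Let $\bar\tau$ be a smooth function with values in $[0,1]$, supported in $[\epsilon_1,1-\epsilon_1]$ and equal to 1 on $[2\epsilon_1,1-2\epsilon_1]$. The small constant $\epsilon_1$ depends only on $s$ and $\gamma$. With $\tau(n)=\bar\tau((b\ell-n)/M)$, define the smoothed periodogram

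$$\boldsymbol\sigma_r(\theta)=\frac1M\sum_{n,m}\tau(n)\tau(m)M^{-r|n-m|/M}\mathrm e^{-\mathrm i\theta(n-m)}x(n)x^{\rm T}(m)\succeq0.\tag{20}$$

Let $\boldsymbol\Sigma_r$ be the circulant with this symbol, and let $\Omega_r=\{j:\lambda_{\min}(\boldsymbol\sigma_r(2\pi j/N))<s\}$. Appendix E proves two facts. First, w.h.p.,

$$2\operatorname{Re}\mathbf Y_r\succeq\psi\,[\boldsymbol\Sigma_r-(1+\epsilon_0/2)\mathbf I]\,\psi.\tag{21}$$

Second, w.h.p. $\Omega_r$ contains no bin within $\log^2M$ of $0$ or $N/2$, and every other bin satisfies

$$\mathrm P(j\in\Omega_r)\le M^{-2\gamma r}.\tag{22}$$

In particular, $\Omega_{\bar r}$ is empty w.h.p.

Let $\Omega_r^+$ be the set of bins within $\log M$ of $\Omega_r$, and let $\boldsymbol\Pi_r,\boldsymbol\Pi_r^+$ be the frequency projections onto these two sets. The Fourier coefficients of $\psi$ are $O(j^{-2})$. Thus $\|\boldsymbol\Pi_r\psi(\mathbf I-\boldsymbol\Pi_r^+)\|=o(1)$ and $\psi\boldsymbol\Pi_r\psi\preceq2\boldsymbol\Pi_r^++o(1)\mathbf I$.

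Put $\mathbf A_r=\mathbf D^{-1}+\mathbf Y_r+\boldsymbol\Pi_r^+$. Since $\boldsymbol\Sigma_r\succeq s(\mathbf I-\boldsymbol\Pi_r)$, (21) gives $\operatorname{Re}\mathbf A_r\succeq(\epsilon_0/2)\mathbf I$. By Lemma 4, w.h.p.,

$$\|\mathbf A_r^{-1}\|\le2/\epsilon_0,\qquad\|\mathbf A_r^{-1}\|_h\le M^{\delta^2}.\tag{23}$$

Let $\mathcal E_b$ be the event that (23) holds at all levels, that no $\Omega_r$ meets the excluded bins, and that $\Omega_{\bar r}=\emptyset$. It has probability tending to one. It depends only on the inputs at times in $((b-2)\ell-M,(b+2)\ell]$.

**Step 2: moments on one block.** The matrix $\mathbf N_r=(\mathbf D^{-1}+\mathbf Y_r)^{-1}$ satisfies

$$\mathbf N_r=\mathbf A_r^{-1}+\mathbf A_r^{-1}\boldsymbol\Pi_r^+\mathbf N_r.\tag{24}$$

On $\mathcal E_b$ we have $\mathbf N_{\bar r}=\mathbf A_{\bar r}^{-1}$. The matrices $\mathbf N_r-\mathbf D$ are supported on an interval of length $4\ell$ and are conjugate to each other by exponential weights. This gives the crude bound $\|\mathbf N_r\|_h\lesssim M^{5\bar r\delta}$.

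Let $\mathbf X_b$ be the diagonal block of $\mathbf X$ on the part of $I_b$ inside the window. By triangularity, it is obtained from $\mathbf N_r$ by restricting and undoing the weight. Put $\omega_r=h*1_{\Omega_r^+}$. Substituting the crude bound in (24) and using (9), we get at every level

$$\xi_b(j,j'):=\frac{\|\widehat{\mathbf X}_b(j,j')\|}{h(j-j')}1_{\mathcal E_b}\lesssim M^{r\delta+\delta^2}\Big\{1+M^{5\bar r\delta}[\omega_r(j)+\omega_r(j')]\Big\}.$$

On $\mathcal E_b$, let $r^*$ be the first level at which $\omega_r(j)+\omega_r(j')\le M^{-5\bar r\delta}$. By (22), $\mathrm E[\omega_r(j)1_{\mathcal E_b}]\lesssim M^{-2\gamma r}$. Markov's inequality at the preceding level gives

$$\mathrm P(r^*=r,\ \mathcal E_b)\lesssim M^{5\bar r\delta-2\gamma(r-\eta)},$$

which is trivial for $r=\eta$.

Set $L=\min(1/\delta+4,\lceil T/\delta\rceil)$. For small $\delta$ we have $L\delta\le\gamma$; this is where the threshold enters. Summing over the levels gives $\mathrm E\xi_b^{2L}\lesssim M^{2L(\eta\delta+\delta^2)+5\bar r\delta}$. Since $L\ge\min(T,1)/\delta$, it follows for small $\delta$ that

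$$\big(\mathrm E\,\xi_b(j,j')^{2L}\big)^{1/(2L)}\le M^{2\eta\delta}.\tag{25}$$

**Step 3: joining the blocks.** Block forward substitution gives

$$\mathbf X=\sum_{m\ge1}\ \sum_{b_1>\dots>b_m}(-1)^{m-1}\mathbf X_{b_1}\mathbf K\mathbf X_{b_2}\cdots\mathbf K\mathbf X_{b_m}.$$

Expand each product in frequency, on the event $\mathcal E=\mathcal G\cap\bigcap_b\mathcal E_b$, and use $\|\mathbf K\|_h\lesssim1$. Each term contains at most one factor $\xi_b$ per block. Factors whose indices are congruent modulo $L$ depend on disjoint inputs. Hölder's inequality over the $L$ classes and (25) therefore give $(\mathrm E\prod_i\xi_{b_i}^2)^{1/2}\le M^{2\eta\delta m}$.

The number of blocks is fixed. Minkowski's inequality and $h*h\lesssim h$ now yield

$$\big(\mathrm E[\|\widehat{\mathbf X}(j,j')\|^21_{\mathcal E}]\big)^{1/2}\lesssim M^{2\eta(T+1)}h(j-j').\tag{26}$$

Every column of $\mathbf X$ in the time domain has squared norm at most $N^{-1}\sum_j(\sum_{j'}\|\widehat{\mathbf X}(j,j')\|)^2$. Also, $\mathbf e_0$ is the input filtered by $\mathbf w^{\rm o}$ and restricted to the window. On $\mathcal G$, therefore, $|\hat{\mathbf e}_0|\lesssim\sqrt N\,h*|\hat{\mathbf w}^{\rm o}|$, a deterministic sequence of squared norm $\lesssim M$. Since $\eta$ is arbitrary, (26) implies for every $\epsilon>0$ that, w.h.p.,

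$$\max_{m,l}\|\mathbf X\boldsymbol\iota_{m,l}\|^2\le M^\epsilon,\qquad\mathrm E_x\|\mathbf X(\mathbf e_0+\mathbf v)\|^2\le M^{1+\epsilon},\tag{27}$$

where the $\boldsymbol\iota_{m,l}$ are the coordinate vectors.

**Step 4: the sampling fluctuations.** We claim that w.h.p. all columns of $(\mathbf X-\mathbf D)^{[\eta]}$ have norm $o(1)$. For lags greater than $\ell$, this follows from (27) with $\epsilon=\eta\delta$. For shorter lags and $m\in I_b$, the entries are those of

$$\mathbf N_\eta-\mathbf D=\mathbf A_\eta^{-1}\big[\boldsymbol\Pi_\eta^+(\mathbf N_\eta-\mathbf D)-\mathbf Y_\eta\mathbf D\big].$$

By (22), $|\Omega_\eta^+|/N\le M^{-\gamma\eta}$ w.h.p. A coordinate vector has Fourier coefficients of modulus $N^{-1/2}$. So the columns of the first term in brackets have norm $\lesssim M^{5\bar r\delta-\gamma\eta/2}$, which vanishes for small $\delta$. The columns of $\mathbf Y_\eta$ have mean squared norm $O(1/\log M)$. They are uniformly $o(1)$ by (12) and Lemma 3. This proves the claim.

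Equation (6) can be rewritten as

$$\mathbf{De}=\mathbf X(\mathbf e_0+\mathbf v)+(\mathbf X-\mathbf D)\mathbf D^{-1}(\mathbf Z-\mathbf D)\mathbf e.$$

Given the inputs, the entries of $(\mathbf Z-\mathbf D)\mathbf e$ are orthogonal, because $\zeta_l(m)$ is independent of the errors up to time $m$ and of the other sampling variables up to that time. The claim and (27) give

$$\mathrm E_x\|\mathbf W_\eta\mathbf e\|^2\le CM^{1+\epsilon}+o(1)\,\mathrm E_x\|\mathbf W_\eta\mathbf e\|^2.$$

The conditional expectation is finite, so $\mathrm E_x\|\mathbf e\|^2\le CM^{1+\epsilon+2\eta T}$ w.h.p. By (3) and (5), $\mathcal D+\mathcal J\lesssim1+\|\mathbf e\|^2/M$ w.h.p. Markov's inequality gives our second result.

**Result 2 (No explosion).** *Under A1–A3, let $a<1+\sqrt2$ and $T>0$, or let $a\ge1+\sqrt2$ and $0<T<1/(a^2-2a)$. For every $\epsilon>0$,*

$$\boxed{\mathrm P\big\{\mathcal D(0,T)\le M^\epsilon\ \text{and}\ \mathcal J(0,T)\le M^\epsilon\big\}\longrightarrow1.}\tag{28}$$

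### C. Small Sampling Probabilities

Result 2 excludes an explosion but does not give the size of the error. We now find it for small $p$, assuming $\alpha\|\boldsymbol\pi\|^2<2$ and $a\le1$. In this subsection, $C$ is independent of $p$ and $T$.

By (8), $2\operatorname{Re}\mathbf K_\circ+\mathbf I$ is a Gram matrix up to $o(1)$. Hence $\operatorname{Re}(\mathbf D^{-1}+\mathbf K_\circ)\succeq\mathbf I/(3a)$ and $\|(\mathbf I+\mathbf K_\circ\mathbf D)^{-1}\|\le C$. Replacing $\mathbf K$ by $\mathbf K_\circ$ changes both $(\mathbf I+\mathbf{KD})^{-1}$ and $\mathbf G=(\mathbf I+\mathbf{KD})^{-1}\mathbf K$ by $\lesssim M^{-1/2}$ in norm. We may therefore estimate them using $\mathbf K_\circ$.

Let $f_k(n)=1_{n>m}\mathbf u_k^{\rm T}(n)\mathbf z$. The solution of $(\mathbf I+\mathbf K_\circ\mathbf D)\mathbf y=\mathbf f$ is $y_k(n)=\mathbf u_k^{\rm T}(n)\mathbf z(n-1)$ for $n>m$, where $\mathbf z(m)=\mathbf z$ and

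$$\mathbf z(n)=\mathbf z(n-1)-\frac{p\alpha}M\sum_k\pi_ky_k(n)\mathbf u_k(n).$$

Summing the decrements of $\|\mathbf z(n)\|^2$ and using (8) gives

$$p\alpha\,(2-a-o(1))\sum_{n,k}\pi_ky_k(n)^2\le M\|\mathbf z\|^2.\tag{29}$$

With $\mathbf z=\mathbf w^{\rm o}$, we obtain $\|(\mathbf I+\mathbf{KD})^{-1}\mathbf e_0\|^2\le CM/p$. With $\mathbf z=\mathbf u_l(m)/M$, the vector $\mathbf y$ is column $(m,l)$ of $\mathbf G$ up to $o(1)$, and the right side of (29) is $1+o(1)$.

Fix $\epsilon>0$. Appendix F shows that, for small enough $p\le\epsilon$, there is $t_0$ such that w.h.p. all these columns satisfy

$$2p\alpha\sum_{m<n\le m+t_0M}y_k(n)^2\ge1-\epsilon\quad\text{for every }k.\tag{30}$$

Here $m\le TM$, and the recursion is continued to time $(T+t_0)M$. Together, (29) and (30) also give $2p\alpha\sum_ny_k(n)^2\le1+C\epsilon$ for every $k$.

By (6),

$$\mathbf e-\mathbf v=(\mathbf I+\mathbf{KD})^{-1}\mathbf e_0-\mathbf G\big[\mathbf{Zv}+(\mathbf Z-\mathbf D)(\mathbf e-\mathbf v)\big].$$

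Given the inputs, the entries in brackets are centered and orthogonal. Their variances are $p\alpha^2\pi_l^2\{\sigma_l^2+(1-p)\mathrm E_x[e_l(m)-v_l(m)]^2\}$. Define $A_k(t)=M^{-1}\sum_{n\le tM}\mathrm E_x[e_k(n)-v_k(n)]^2$. The two column estimates give, for $t_0\le t\le T$,

$$\begin{aligned}
A_k(t)&\le\frac Cp+(1+C\epsilon)\frac\alpha2\sum_l\pi_l^2\big[\sigma_l^2t+A_l(t)\big],\\
A_k(t)&\ge(1-C\epsilon)\frac\alpha2\sum_l\pi_l^2\big[\sigma_l^2(t-t_0)+A_l(t-t_0)\big]-o(1).
\end{aligned}$$

Since $\alpha\|\boldsymbol\pi\|^2/2<1$, the first inequality yields $A_k(T)/T\le\chi+C\epsilon+C/(pT)$ for small $\epsilon$. Iterating the second produces the geometric series for $\chi$, and yields $A_k(T)/T\ge\chi-C\epsilon$ once $T/t_0$ is large.

**Result 3 (Sampling restores the model).** *Under A1–A3, let $\alpha\|\boldsymbol\pi\|^2<2$ and $\epsilon>0$. There is $p_0>0$ such that, for every fixed $p\le p_0$ and every sufficiently large fixed $T$,*

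$$\boxed{\mathrm P\big\{|\mathrm E_x\mathcal J(0,T)-\chi|\le\epsilon\big\}\longrightarrow1.}\tag{31}$$

## IV. Consequences for Network Design

Let $\pi_{\max}=\max_k\pi_k$. For long filters, the test of [1] must be supplemented by a condition on $p\alpha\pi_{\max}$. A fully sampled network passes that test and still explodes when

$$\frac{1+\sqrt2}{\pi_{\max}}<\alpha<\frac2{\|\boldsymbol\pi\|^2}.$$

In this range, lowering $p$ to a small constant reduces the excess error from a power of $M$ to about $\chi$, with the same step size. The benefit of sampling is then unbounded in $M$, whereas (4) predicts none in the limit.

For doubly stochastic weights, including the Metropolis rule, $\pi_{\max}=\|\boldsymbol\pi\|^2=1/V$ and the range is empty. For the Uniform rule on an undirected graph, $\pi_k$ is proportional to the neighborhood size. The star of Sec. I-A has $\pi_{\max}=10/29$ and $\|\boldsymbol\pi\|^2=119/841$, which gives the figures quoted there.

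If one node has about $\sqrt V$ neighbors and the others have bounded degree, the ratio of the two endpoints is of order $\sqrt V$. Independence theory can thus overestimate the usable step size by an arbitrarily large factor.

The proofs of Results 1 and 2 use only that the diagonal entries of $\mathbf Z$ are bounded, independent of each other and of the data, and have positive time-invariant means. Both results therefore hold for node-dependent parameters, with $a=\max_kp_k\alpha_k\pi_k$.

## V. Conclusions

Long diffusion filters with white Gaussian inputs have an explosion threshold at $p\mu M\sigma_u^2\pi_{\max}=1+\sqrt2$. It is caused by accidental spectral notches at the most influential node, and it is absent from independence theory. Random sampling can move any network below this threshold. When independence theory predicts stability, sparse enough sampling also recovers its predicted excess error.

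The results are asymptotic, and we have not estimated the filter length at which the explosion becomes visible. Result 2 concerns fixed multiples of $M$ iterations and does not assert stability as $n\to\infty$. Result 1 rules out a steady-state error that is bounded in $M$, but does not decide whether the recursion diverges almost surely for fixed $M$. The best exponent in (19) and the critical case $a=1+\sqrt2$, $T\ge1$, remain open.

## Appendix A: Proof of Lemma 1

Put $\nu=r\log M$. We show that, for integers $1\le q\le\nu$,

$$\mathrm E\operatorname{Tr}\big[(\mathbf K^{[r]{\rm T}}\mathbf K^{[r]})^q\big]\le CM(Cq/\nu)^q,\tag{32}$$

with $C$ independent of $r$.

Expand the trace. The time indices are determined by one starting time and $2q$ positive lags $d_i$. Each factor has weight at most $C\mathrm e^{-\nu d_i/M}/M$, one tap index, and two input samples $d_i$ apart. A Wick pairing links the factors into cycles. No cycle has length one, since $d_i>0$.

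In a cycle of length $m$, one tap index determines the others, and the lags must satisfy a relation $\sum\pm d_i=0$. The cycle thus contributes at most $C^mM^{-m}M(M/\nu)^{m-1}=C^m\nu^{1-m}$, including node indices. There are $2^{m-1}(m-1)!$ ways to form a cycle on $m$ given factors. By the exponential formula, the sum over pairings is at most

$$(2q)!\,z^{-2q}\exp\Big\{\sum_{m\ge2}(2Cz)^m\nu^{1-m}\Big\}$$

for any $z>0$. Taking $z=\sqrt{q\nu}/(4C)$ proves (32).

For the norm bound, take $q=\lfloor\min(r,1)\log M\rfloor$. Markov's inequality gives $\|\mathbf K^{[r]}\|\le M^{1/q}(Cq/\nu)^{1/2}$ w.h.p. For the singular values, take $q=\lfloor c'\nu\rfloor$ with $c'=\min\{1,\epsilon^2/(\mathrm eC)\}$. The expected number above $\epsilon$ is then at most $CM\mathrm e^{-q}$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

Consider one pair of nodes and omit $\psi$ at first. The matrix (10) is the average of $M$ consecutive time translates of $\operatorname{diag}(y)\,\mathbf C_g\operatorname{diag}(z)$, where $\mathbf C_g$ is circular convolution with $g$. Averaging multiplies the Fourier entry $(j,j')$ by a Dirichlet kernel of modulus at most $Ch(j-j')$. Since $g$ has bounded variation, the symbol of $\mathbf C_g$ is at most $CNh$. The entry is therefore bounded by

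$$Ch(j-j')\sum_{j''}h(j'')\,|\hat y(j-j'')|\,|\hat z(j''-j')|.$$

Bound either array by its maximum, and note that the Fourier modulus of a real array is even. Restoring $\psi$ and using (9) gives (11).

For the variance, the coefficient of $z_k(t+d)z_l(t)$ in the Fourier entry has modulus

$$\frac{|g_{kl}(d)|}{NM}\Big|\sum_{m=t}^{t+M-1}\psi(m+d)\psi(m)\mathrm e^{-2\pi\mathrm i(j-j')m/N}\Big|\le\frac CM\mathrm e^{-\nu d/M}h(j-j'),$$

by summation by parts. The squares of these coefficients sum to at most $Ch(j-j')^2/\nu$. When the covariance is $\preceq\mathbf I$, the variance of a Gaussian quadratic form is at most twice that sum. This proves Lemma 2.

For Lemma 3, extend $F$ from $\mathcal G$ to a nonnegative function $\widetilde F$ with the same Lipschitz constant. Gaussian concentration gives

$$\mathrm P\big(|\widetilde F-\mathrm E\widetilde F|>1/\log M\big)\le2\exp(-\tfrac12\log^4M).$$

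Both functions have polynomially bounded fourth moments and agree on $\mathcal G$, so $\mathrm E(F-\widetilde F)^2=o(1)$. Hence $\mathrm E\widetilde F=(\mathrm EF^2)^{1/2}+o(1)$, and a union bound completes the proof. ∎

## Appendix C: Proof of Lemma 4

Let $B=\exp\sqrt{\log M}$. For a center $j_0$, put $z(j)=B+|j-j_0|$ and $J_m=\{j:2^mB\le z(j)<2^{m+1}B\}$. Define

$$F_{mm'}^2=\frac1{2^{m+m'}B^2}\sum_{j\in J_m,\,j'\in J_{m'}}\frac{\|\widehat{\mathbf Y}(j,j')\|_F^2}{h(j-j')^2}.$$

Since $\mathrm E\mathbf Y=\mathbf 0$, Lemma 2 gives $\mathrm EF_{mm'}^2\le C/\nu$. By (11), the Lipschitz constant of $F_{mm'}$ on $\mathcal G$ is $\lesssim B^{-1/2}$. Lemma 3 shows that w.h.p. $F_{mm'}=o(1)$, uniformly in $j_0,m,m'$.

Fix $\varsigma\in(0,1/2)$, and regard $z$ as a frequency multiplier. Since $|z(j)-z(j')|\le|j-j'|$,

$$h(j-j')\Big|\frac{z(j)^\varsigma}{z(j')^\varsigma}-1\Big|\le\frac{\max\{z(j),z(j')\}^{\varsigma-1}}{z(j')^\varsigma}.$$

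So the block $J_m\times J_{m'}$ of $z^\varsigma\mathbf Yz^{-\varsigma}-\mathbf Y$ has Frobenius norm at most $CF_{mm'}2^{-(1/2-\varsigma)|m-m'|}$. By the Schur test, this matrix has norm $o(1)$.

As $\mathbf A-\mathbf Y$ commutes with $z$, we get $\|z^\varsigma\mathbf A^{-1}z^{-\varsigma}\|\le2C_0$. The Cauchy–Schwarz inequality then gives

$$\sum_j\|\widehat{\mathbf A^{-1}}(j,j_0)\|\le CB^\varsigma N^{1/2-\varsigma}.$$

The same argument for the adjoint bounds the row sums.

Finally, $[z,\mathbf A^{-1}]=-\mathbf A^{-1}[z,\mathbf Y]\mathbf A^{-1}$, and the Fourier blocks of the commutator $[z,\mathbf Y]$ have norm at most $\|\mathbf Y\|_h\lesssim1$. Hence $|j-j_0|\,\|\widehat{\mathbf A^{-1}}(j,j_0)\|\lesssim B^{2\varsigma}N^{1-2\varsigma}$. Choose $\varsigma$ with $1-2\varsigma<\epsilon$. ∎

## Appendix D: Obtaining (16)

Let $y=x'-x$, and let $j_\omega$ be the bin of $\mathbb Z_N$ nearest to $\omega$. Let $\Xi$ be the largest modulus among the coefficients of both DFTs of the original input. Then $\Xi\le\log M$ w.h.p. and $\mathrm E\Xi^2\lesssim1$.

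The array $y$ is a sum of $O(J)$ truncated tones, each within $O(J)$ bins of some $j_\omega$. So $|\hat y(j)|\lesssim\Xi\sum_\omega h(j-j_\omega)$. Since $\boldsymbol\Delta=\mathbf Y(y,x)+\mathbf Y(x',y)$, (11) gives

$$\|\widehat{\boldsymbol\Delta}(j,j')\|\lesssim\Xi^2h(j-j')\sum_{\omega\in\mathcal W}[h(j-j_\omega)+h(j'-j_\omega)].\tag{33}$$

It follows that

$$\|\boldsymbol\Delta\mathbf f\|^2\lesssim\Xi^4\sum_{\omega,j}h(j-j_\omega)^2\big[(h*|\hat{\mathbf f}|)(j)^2+|\hat{\mathbf f}(j)|^2\big].$$

For a uniformly chosen band, the mean of $h(j-j_\omega)^2$ is $\lesssim1/M$. This proves the second part of (16).

For the first part, condition on distinct bands. By Poisson summation, uniformly in $0<d<TM$,

$$\mathrm E[u_1'(n+d)u_1'(n)]=-\frac\kappa M\mathrm e^{-\bar\nu d/M}\sum_{\omega\in\mathcal W}\mathrm e^{\mathrm i\omega d}+o(1/M).$$

Indeed, truncating the bands contributes $O(\bar\nu^2/(JM))$, and periodization contributes $O(\kappa\mathrm e^{-\bar\nu}/M)$. With A1, this gives $\|\mathrm E\boldsymbol\Delta-\mathbf T\|=o(1)$.

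Call a bin *near* if it is within $\log^AM$ of some $j_\omega$. By (33), for a large constant $A$, the Fourier entries of $\boldsymbol\Delta-\mathrm E\boldsymbol\Delta$ with at least one index that is not near have total Frobenius norm $o(1)$ w.h.p.

Only polylogarithmically many entries remain. The covariance of $x'$ is $\preceq\mathbf I$, so by Lemma 2 each has standard deviation at most $Ch(j-j')/\sqrt{\log M}$. Gaussian quadratic forms have exponential tails. W.h.p., therefore, none exceeds $(\log\log M)^2$ times this bound. The Schur test bounds the norm of the remaining matrix by $C(\log\log M)^3/\sqrt{\log M}=o(1)$. ∎

## Appendix E: Obtaining (21) and (22)

Let $\nu=r\log M$, and let $P(\theta)=\sum_d\mathrm e^{-\nu|d|/M-\mathrm i\theta d}\ge0$ be the Poisson kernel. For $\mathbf f$ supported where $\psi\ne0$, put

$$Q(\mathbf f)=\int\frac1M\sum_{t=0}^{M-1}\Big|\sum_m\mathrm e^{\mathrm i\theta m}x^{\rm T}(m-t)\mathbf f(m)\Big|^2P(\theta)\frac{d\theta}{2\pi}.$$

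Define $\mathbf K$ on the larger interval $(-M,(T+1)M]$. By (8), $2\operatorname{Re}\mathbf f^*\mathbf K^{[r]}\mathbf f=Q(\mathbf f)-(1+o(1))\|\mathbf f\|^2$. Lemma 1 then gives $Q(\mathbf f)\le C\|\mathbf f\|^2$, with $C$ independent of $\delta$.

For small $\delta$, the form $\mathbf f^*\boldsymbol\Sigma_r\mathbf f$ is the same integral with the factor $\tau(m-t)$ inserted in the inner sum. Writing $\bar\tau(z)=\int\phi(\xi)\mathrm e^{\mathrm i\xi z}d\xi$, with $\phi$ rapidly decreasing, we have

$$\tau(m-t)=\bar\tau(t/M)+\int\phi(\xi)\mathrm e^{\mathrm i\xi t/M}\big[\mathrm e^{\mathrm i\xi(b\ell-m)/M}-1\big]d\xi.$$

The bracket has modulus at most $3\delta|\xi|$. By Minkowski's inequality, $(\mathbf f^*\boldsymbol\Sigma_r\mathbf f)^{1/2}\le Q(\mathbf f)^{1/2}+C\delta\|\mathbf f\|$. Hence $Q(\mathbf f)\ge\mathbf f^*\boldsymbol\Sigma_r\mathbf f-C\delta\|\mathbf f\|^2$, which gives (21).

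We turn to (22). The variable $\operatorname{Tr}\boldsymbol\sigma_r(\theta)$ is a nonnegative Gaussian quadratic form with mean at most $V$, whose matrix has norm at most $3/\nu$. It exceeds a large constant with probability at most $\mathrm e^{-3\gamma\nu}$. By a net of fixed size, it thus suffices to bound $\mathrm P(Q_{\mathbf c}<s')$, where $Q_{\mathbf c}=\mathbf c^*\boldsymbol\sigma_r(\theta)\mathbf c$, $\mathbf c\in\mathbb C^V$ is a fixed unit vector, and $s'>s$ is arbitrarily close to $s$.

The form $Q_{\mathbf c}$ has mean at least $1-4\epsilon_1-o(1)>s'$, and its matrix has squared Frobenius norm at most $3/\nu$. So $\mathrm P(Q_{\mathbf c}<s')$ is at most a negative power of $M$ for every $\theta$. This handles the $O(\log^2M)$ bins near $0$ and $N/2$.

For the other bins, the real symmetric matrix of $Q_{\mathbf c}$ is $M^{-1}\tau\,\mathrm{Toep}(\mathbf F)\,\tau$, with symbol

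$$\mathbf F(\varphi)=\tfrac12\big[P(\varphi-\theta)\mathbf c\mathbf c^*+P(\varphi+\theta)\bar{\mathbf c}\mathbf c^{\rm T}\big].$$

We use the multivariate Szegő inequality [18]: for a continuous positive definite symbol $\mathbf F_0$, the Toeplitz matrix with $n$ block rows has log-determinant at least $n\int\log\det\mathbf F_0\,d\varphi/2\pi$. Restricting to the interval where $\tau=1$, we get for fixed $\lambda>0$

$$-\log\mathrm E\,\mathrm e^{-\lambda\nu Q_{\mathbf c}}\ge\frac{(1-4\epsilon_1)M-1}2\int\log\det\Big(\mathbf I+\frac{2\lambda\nu}M\mathbf F\Big)\frac{d\varphi}{2\pi}.$$

The two peaks of $\mathbf F$ are separated by much more than $\nu/M$, and $(\nu/M)P(\nu z/M)\to2/(1+z^2)$. Since

$$\int\log\Big(1+\frac{2\lambda}{1+z^2}\Big)dz=2\pi\big(\sqrt{1+2\lambda}-1\big),$$

Chernoff's inequality gives

$$-\nu^{-1}\log\mathrm P(Q_{\mathbf c}<s')\ge(1-4\epsilon_1)\big(\sqrt{1+2\lambda}-1\big)-\lambda s'-o(1).$$

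Take $\sqrt{1+2\lambda}=1/s$. As $\epsilon_1\to0$ and $s'\to s$, the bound tends to $(1-s)^2/(2s)=2/[\bar a(\bar a-2)]>2\gamma$. This proves (22). ∎

## Appendix F: Obtaining (30)

Fix $\lambda\ge1$, take $p$ small enough that $t_0=\lambda/(p\alpha)\ge1$, and restrict all vectors to $m<n\le m+t_0M$. Here $f_k(n)=\mathbf u_k^{\rm T}(n)\mathbf u_l(m)/M$, so $\mathrm Ef_k(n)^2=1/M$. The trial solution $y_k^0(n)=\mathrm e^{-p\alpha(n-m)/M}f_k(n)$ satisfies

$$2p\alpha\,\mathrm E\sum_ny_k^0(n)^2\to1-\mathrm e^{-2\lambda}.$$

Entry $(n,k)$ of the residual $(\mathbf I+\mathbf K_\circ\mathbf D)\mathbf y^0-\mathbf f$ is $O(1/M)f_k(n)+p\alpha\Gamma/M^2$, where

$$\Gamma=\sum_{m<n'<n}\sum_{k',t,t'}\pi_{k'}\mathrm e^{-p\alpha(n'-m)/M}u_k(n-t)\big[u_{k'}(n'-t)u_{k'}(n'-t')-\delta_{tt'}\big]u_l(m-t').$$

Expand $\Gamma$ in Wick products, all with coefficients bounded by one:

- The part of degree four has at most $Vt_0M^3$ terms, with distinct ordered monomials.
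- The part of degree two comes from one of $n-t=n'-t'$, $n'-t=m-t'$, or $n-t=m-t'$. It has $O(t_0M^2)$ terms, and each monomial occurs $O(M)$ times.
- The constant part requires the first two relations together and has $O(M)$ terms.

Thus $\mathrm E\Gamma^2\le Ct_0M^3$, and the residual has mean squared norm at most $Cp^2t_0^2\le C\lambda^2$.

The trial solution and the residual are columns of sums of products of $\mathbf D$ and matrices of the form (10). By (12) and $\|\mathbf Y(x,x)\|_h\lesssim1$, they have Lipschitz constants $\lesssim M^{-1/2}$ on $\mathcal G$. Lemma 3 makes both estimates hold w.h.p., simultaneously for all $k,l,m$.

Since $\|(\mathbf I+\mathbf K_\circ\mathbf D)^{-1}\|\le C$, we get $\|\mathbf y-\mathbf y^0\|\le C\lambda$. Therefore

$$\Big(2p\alpha\sum_ny_k(n)^2\Big)^{1/2}\ge\sqrt{1-\mathrm e^{-2\lambda}}-C\lambda\sqrt p-o(1).$$

Choose $\lambda$ large and then $p$ small. ∎
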